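\documentclass[11pt]{article}
\usepackage[margin=2.35cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\rtr}{\rho^{\mathrm{tr}}_\theta}
\newcommand{\tc}{\theta_{\mathrm c}}

\title{Sharp Convergence Rates of the Composed Alternating\\ Relaxed Projection Algorithm for Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

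\begin{document}
\maketitle

\begin{abstract}
The composed alternating relaxed projection algorithm (CARPA) of Shen and Liang converges for two intersecting closed convex sets, but its rate has been determined only for subspaces. We show that the subspace rate also governs general convex sets, with no smoothness or polyhedrality. In a Hilbert space this holds globally under linear regularity, whenever the damping parameter is at or above its critical value. For sets with regularity angle $\theta<\pi/4$, the best worst-case rate over all parameters is exactly $1/(1+2\tan\theta)$. For transversal sets in $\R^n$, the subspace rate holds asymptotically for every choice of parameters. The analysis applies to a three-parameter family of projection methods. Finally, we allow the sets to be disjoint. The subspace formula then fails, but under quadratic growth we determine the worst-case contraction gap of CARPA up to an absolute factor.
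\end{abstract}

\noindent\textbf{Key words.} Feasibility problem, Relaxed projection, Linear regularity, Friedrichs angle, Optimal linear rate, Best approximation pair

\section{Introduction}

Let $X,Y$ be nonempty closed convex subsets of a real Hilbert space $\cH$. This paper concerns the speed at which projection methods solve
\begin{equation}\label{eq:problem}
\text{find } x\in X\cap Y,
\end{equation}
or find a nearest pair of points when the sets do not meet.

The classical tools are alternating projections \cite{BB} and the Douglas--Rachford method (DR). Their relaxed variants include relaxed averaged alternating reflections (RAAR) \cite{Luke05}, Thao's relaxation of DR (DRAP) \cite{Thao}, and generalized relaxed alternating projection (GRAP) \cite{FG17,DP}. Shen and Liang \cite{SL} introduced CARPA, which mixes a DR step and a projection-reflection step with weight $\gamma$, and relaxes the result by a factor $\mu$. Li, Wei and Zhang \cite{LWZ} added two more parameters.

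For subspaces the rates of these methods are explicit functions of the principal angles \cite{BBNPW,FG17,SL,LWZ}, and even the exact oracle complexity is known \cite{Han}. If $\theta$ is the Friedrichs angle, tuning improves the rate from $1-\Theta(\theta^2)$ to $1-\Theta(\theta)$. For general convex sets, the estimates we know of \cite{BB,BNP,DP} bound the decrease in one step of the distance to the solutions, and give only $1-O(\theta^2)$ in terms of the regularity angle. F\"alt and Giselsson \cite{FG21} carried subspace rates over, locally, to smooth manifolds and to smooth solid convex sets. They left general convex sets open. For disjoint sets, Luke \cite{Luke08} described the fixed points of RAAR, and Luke and Martins \cite{LM} proved local linear convergence under regularity assumptions.

\subsection{Motivation and contribution}

For convex sets, \cite[Proposition 3.3]{SL} gives convergence of CARPA without a rate. For subspaces of $\R^n$, \cite[Appendix A]{SL} computes the eigenvalues of the iteration and, for $\mu=1$, obtains the tuned rate $\cos^2\theta-\cos\theta\sin\theta$. The results of \cite{LWZ} are divided in the same way. Since a projection onto a convex set need not be differentiable at the solution, the eigenvalues do not directly bound the nonlinear iteration. We prove that they nevertheless determine its worst case.

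\begin{itemize}
\item For $\theta$-regular intersecting sets in any Hilbert space and $\theta\le\frac12\arcsin\gamma$, the worst-case rate of CARPA equals that for subspaces (Theorem \ref{thm:main}). The bound is global, and its constant is independent of the sets and the dimension. For $\theta<\pi/4$, optimizing over \emph{all} $(\gamma,\mu)$ gives exactly $1/(1+2\tan\theta)$ (Corollary \ref{cor:opt}). For small $\theta$ this also doubles the exponent of the tuned rate of \cite{SL}.
\item For transversal sets in $\R^n$, subspaces are asymptotically the worst case for \emph{every} choice of parameters (Theorem \ref{thm:trans}).
\item For sets that may be disjoint, a case proposed as future work in \cite{SL}, we prove a global linear rate whose gap to $1$ is sharp up to an absolute factor for every $(\gamma,\mu)$ (Theorem \ref{thm:inf}). After tuning, it is again $1-\Theta(\theta)$.
\end{itemize}
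Theorems \ref{thm:main} and \ref{thm:trans} are stated for a family that includes the tuned forms of RAAR, DRAP and GRAP.

\subsection{Paper organization}

Section \ref{sec:bg} fixes the notation and the notions of angle. Section \ref{sec:rates} contains the three theorems, and Section \ref{sec:ex} tests the last one on examples. The multipliers needed for Theorem \ref{thm:main} are constructed in Appendix \ref{app}.

\section{Mathematical background}\label{sec:bg}

\paragraph{Operators}
We write $d_X$, $\cP_X$ and $N_X$ for the distance to, projection onto and normal cone of $X$. Thus $z-\cP_Xz\in N_X(\cP_Xz)$. For $r\in[0,1]$ let $\cR_X^r=(1+r)\cP_X-r\Id$, and let $\cR_X=\cR_X^1$. The maps $\cR_X^r$ and $\Id-\cP_X$ are nonexpansive.

\paragraph{Angles between convex sets}
Throughout, $\theta\in\,]0,\pi/2]$, $s=\sin\theta$ and $c=\cos\theta$. Put
\[
\delta=\inf_{x\in X}d_Y(x),\qquad C=\{x\in X\mid d_Y(x)=\delta\}.
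\]
We always assume $C\neq\emptyset$. If the sets meet, then $\delta=0$ and $C=X\cap Y$.

\begin{definition}[Regularity]
The pair $(X,Y)$ is \emph{$\theta$-regular on} $\Omega\subset\cH$ if
\begin{equation}\label{eq:reg}
d_Y^2(x)\ge\delta^2+s^2d_C^2(x)\qquad\text{for all }x\in X\cap\Omega .
\end{equation}
We omit $\Omega$ when it equals $\cH$.
\end{definition}

For $\delta=0$ this is linear regularity, and for $\delta>0$ it is quadratic growth. Two subspaces are $\theta$-regular exactly when their Friedrichs angle is at least $\theta$. Intersecting polyhedra in $\R^n$ are $\theta$-regular for some $\theta$ by Hoffman's bound.

\begin{fact}[{\cite[Section 4]{BB}}]\label{fact:reg}
If $0\in\operatorname{int}(X-Y)$, then on each bounded set the pair $(X,Y)$ is $\theta$-regular for some $\theta>0$.
\end{fact}

\begin{definition}[Transversality, cf.\ \cite{LLM}]
The pair is \emph{$\theta$-transversal} at $z\in X\cap Y$ if $\ip ab\ge-c\norm a\norm b$ for all $a\in N_X(z)$ and $b\in N_Y(z)$.
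\end{definition}

\paragraph{Subspaces and matrices}
For a matrix $T$, let $\xi(T)$ be the largest modulus of an eigenvalue other than $1$, or $0$ if there is none.

\begin{fact}[see \cite{BBNPW}]\label{fact:planes}
For subspaces $X,Y\subset\R^n$, the space $\R^n$ is the orthogonal sum of $X\cap Y$, $X\cap Y^\perp$, $X^\perp\cap Y$, $X^\perp\cap Y^\perp$ and planes invariant under $\cP_X$ and $\cP_Y$. Each plane meets $X$ and $Y$ in two lines, whose angle is a principal angle in $]0,\pi/2[$.
\end{fact}

\section{Convergence rates for convex sets}\label{sec:rates}

\subsection{The algorithm and its rate on subspaces}

For $\gamma\in\,]0,1[$ and $\mu\in\,]0,2/(1+\gamma)[$, CARPA iterates the operator
\[
(1-\mu)\Id+\mu\big(\tfrac{1-\gamma}2(\Id+\cR_Y\cR_X)+\gamma\cP_Y\cR_X\big).
\]
We study more generally $\cF=(1-\lambda)\Id+\lambda\cR_Y^{r_2}\cR_X^{r_1}$, under the standing assumptions
\[
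\lambda\in\,]0,1],\quad r_1,r_2\in[0,1],\quad r:=\sqrt{r_1r_2}<1,\quad p:=\lambda(1+r_1)<2,\quad q:=\lambda(1+r_2)<2 .
\]
The iteration $z_{k+1}=\cF z_k$ reads
\begin{equation}\label{eq:iter}
\begin{aligned}
x_k&=\cP_Xz_k,& a_k&=z_k-x_k,& u_k&=z_k-(1+r_1)a_k,\\
y_k&=\cP_Yu_k,& b_k&=u_k-y_k,& z_{k+1}&=z_k-pa_k-qb_k .
\end{aligned}
\end{equation}
Note that $a_k\in N_X(x_k)$, $b_k\in N_Y(y_k)$ and $x_k-y_k=r_1a_k+b_k$. CARPA is the case
\[
r_1=1,\qquad r_2=\tfrac{1-\gamma}{1+\gamma},\qquad p=2\lambda=\mu(1+\gamma),\qquad q=\mu .
\]

Define the polynomials
\begin{align*}
A(\zeta)&=\zeta-1+p,& G(\zeta)&=(1+r_1)(\zeta-1+\lambda),\\
B(\zeta)&=\zeta-1+q,& D(\zeta)&=\zeta-1+\lambda(1-r^2).
\end{align*}
Expanding gives $qG-AB=(1-\zeta)D$. We set
\begin{equation}\label{eq:chi}
\chi_\theta=AB-qc^2G=qs^2G-(1-\zeta)D
\end{equation}
and
\[
\rtr=\max\{|\zeta| : \zeta\in\mathbb C,\ \chi_\theta(\zeta)A(\zeta)B(\zeta)=0\},\qquad
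\rho_\theta=\max\{\rtr,\,1-\lambda(1-r^2)\}.
\]

\begin{proposition}[Subspaces]\label{prop:sub}
The maximum of $\xi(\cF)$ over $\theta$-regular pairs of subspaces of Euclidean spaces is $\rho_\theta$. Over $\theta$-transversal pairs of subspaces it is $\rtr$.
\end{proposition}

\begin{proof}
On the four intersections of Fact \ref{fact:planes}, $\cF$ is multiplication by $1$, $1-q$, $1-p$ and $1-\lambda(1-r^2)$, respectively. On a plane with angle $\phi$ its matrix is
\[
\begin{bmatrix}1-q\sin^2\phi&-qr_1\cos\phi\sin\phi\\ q\cos\phi\sin\phi&1-p+qr_1\cos^2\phi\end{bmatrix},
\]
with characteristic polynomial $\chi_\phi$. Either hypothesis gives $\phi\ge\theta$, and transversality also gives $X^\perp\cap Y^\perp=\{0\}$.

For $\phi\ge\theta$, the polynomial $\chi_\phi$ is a convex combination of $\chi_\theta$ and $AB$. A real polynomial $\zeta^2+\alpha\zeta+\beta$ has both roots in the disc $|\zeta|\le\rho$, $\rho>0$, if and only if $|\beta|\le\rho^2$ and $\rho|\alpha|\le\rho^2+\beta$. This condition is convex, so the roots of $\chi_\phi$ have modulus at most $\rtr$. Both bounds are attained by $X=\operatorname{span}(e_1,e_3)$ and $Y=\operatorname{span}(ce_1+se_2,e_4)$, in $\R^5$ and $\R^4$ respectively.
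\end{proof}

With $\zeta=1-\lambda+\lambda\eta$, formula \eqref{eq:chi} becomes
\begin{equation}\label{eq:eta}
\lambda^{-2}\chi_\theta(\zeta)=(1+r_1)(1+r_2)s^2\eta-(1-\eta)(\eta-r^2).
\end{equation}
Define the \emph{critical angle} $\tc\in\,]0,\pi/2]$ by $(1+r_1)(1+r_2)\sin^2\tc=(1-r)^2$. For $\theta\le\tc$ the two roots in $\eta$ are real and nonnegative, and the larger one $\eta_+$ lies in $[r,1[$. Hence
\begin{equation}\label{eq:rho}
\rho_\theta=\max\{1-\lambda+\lambda\eta_+,\ p-1,\ q-1\}<1\qquad(\theta\le\tc).
\end{equation}
For CARPA we have $\tc=\frac12\arcsin\gamma$, and \eqref{eq:rho} is
\begin{equation}\label{eq:rhocarpa}
\rho_\theta=\max\Big\{1-\frac\mu2\Big(\gamma+2s^2-\sqrt{\gamma^2-4c^2s^2}\Big),\ \mu(1+\gamma)-1\Big\}.
\end{equation}

We also need the usual one-step estimate, which gives some linear rate to start from.

\begin{lemma}\label{lem:fejer}
Let $X\cap Y\ne\emptyset$. If $\dim\cH<\infty$, then $z_k$ converges to a point $z^\star\in C$. In any $\cH$, if the pair is $\theta$-regular on a set containing all $x_k$, then $z_k\to z^\star\in C$ and $\norm{z_k-z^\star}\le2\bar\rho^{\,k}d_C(z_0)$, where $\bar\rho<1$ depends only on $\theta,\lambda,r_1,r_2$.
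\end{lemma}

\begin{proof}
Let $\bar x\in C$. The normal cone inequalities give
\[
\norm{u_k-\bar x}^2\le\norm{z_k-\bar x}^2-(1-r_1^2)\norm{a_k}^2,\qquad
\norm{\cR^{r_2}_Yu_k-\bar x}^2\le\norm{u_k-\bar x}^2-(1-r_2^2)\norm{b_k}^2 .
\]
Therefore $\norm{z_k-\bar x}^2-\norm{z_{k+1}-\bar x}^2$ is at least
\[
\lambda(1-r_1^2)\norm{a_k}^2+\lambda(1-r_2^2)\norm{b_k}^2+\tfrac{1-\lambda}\lambda\norm{pa_k+qb_k}^2 .
\]
At most one of $r_1,r_2,\lambda$ equals $1$, so this form is positive definite in $(a_k,b_k)$. Thus $\norm{z_k-\bar x}$ is nonincreasing and $a_k,b_k\to0$. In finite dimension there is a cluster point, it lies in $C$, and it is therefore the limit. Under regularity, $d_C(z_k)\le\norm{a_k}+(\norm{a_k}+\norm{b_k})/s$, and taking $\bar x=\cP_Cz_k$ gives $d_C(z_{k+1})\le\bar\rho\,d_C(z_k)$. The claim follows since $\norm{z_j-z_k}\le2d_C(z_k)$ for $j\ge k$.
\end{proof}

\subsection{Regular sets in Hilbert space}

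\begin{theorem}[Exact worst-case rate]\label{thm:main}
Let $0<\theta\le\tc$. Assume that $r_1=1$ (as in CARPA), or $\lambda=1$, or $s^2\le1/8$. For every $\rho\in\,]\rho_\theta,1[$ there is $M=M(\rho,\theta,\lambda,r_1,r_2)$ with the following property. Whenever $X\cap Y\neq\emptyset$ and $(X,Y)$ is $\theta$-regular on a set containing all $x_k$, the iterates converge to some $z^\star\in X\cap Y$ and
\begin{equation}\label{eq:main}
\norm{z_k-z^\star}\le M\rho^k\,d_{X\cap Y}(z_0)\qquad\text{for all }k\ge0 .
\end{equation}
No such bound holds with $\rho<\rho_\theta$.
\end{theorem}

The proof shows that a trajectory decaying at a rate $\rho>\rho_\theta$ must be almost geometric, with $a_{k+1}\approx\rho a_k$ and $b_{k+1}\approx\rho b_k$. Such a trajectory behaves as it would on two lines meeting at an angle smaller than $\theta$, which regularity forbids.

The first step uses multipliers of Zames--Falb type \cite{ZF}. Given $\rho\in\,]0,1[$, call a rational function of $t$ \emph{admissible} if it is a finite nonnegative combination of the functions
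\begin{equation}\label{eq:basic}
\frac1{1-\nu t}\quad(0\le\nu<\rho),\qquad\quad-\frac1{t-\kappa}\quad(0\le\kappa<1).
\end{equation}

\begin{lemma}[Multipliers]\label{lem:mult}
Let the parameters be as in Theorem \ref{thm:main}, and let $I\subset\,]\rho_\theta,1[$ be a compact interval. There is $K>0$ such that for each $\rho\in I$ there are admissible $m_1,m_2$ satisfying, for all $|t|=1$,
\begin{gather}
|m_1(t)|+|m_2(t)|\le K,\qquad m_2(t)G(\rho t)=-q\,m_1(1/t),\label{eq:cancel}\\
\operatorname{Re}\big(m_1(t)A(\rho t)\big)\le-|t-1|^2/K,\qquad
\operatorname{Re}\big(m_2(t)B(\rho t)\big)\le-|t-1|^2/K.\label{eq:neg}
\end{gather}
\end{lemma}

The proof is in Appendix \ref{app}.

\begin{lemma}[A priori estimate]\label{lem:apriori}
Under the hypotheses of Theorem \ref{thm:main}, let $I\subset\,]\rho_\theta,1[$ be a compact interval. There is $K_I>1$, depending only on $I,\theta,\lambda,r_1,r_2$, such that for every $\rho\in I$
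\[
\sum_{k\ge0}\rho^{-2k}\norm{z_k-z^\star}^2\le K_I\norm{z_0-z^\star}^2,
\]
provided that the sum is finite.
\end{lemma}

\begin{proof}
Below, $K$ denotes varying constants that depend only on $I,\theta,\lambda,r_1,r_2$.

\emph{i) Setting.} Translate so that $z^\star=0$. Then $x_k,y_k,a_k,b_k$ have norm at most $\norm{z_k}$. Extend all sequences by zero to $k<0$. They belong to the Hilbert space of two-sided sequences with inner product
\[
\ip v{v'}_\rho=\sum_{k\in\mathbb Z}\rho^{-2k}\ip{v_k}{v'_k}.
\]
Let $(Sv)_k=v_{k+1}$. Then $U=S/\rho$ is unitary and $\norm{(\Id-S)^{-1}}\le1/(1-\rho)$. For a real rational function $f$ without poles on the unit circle, define $f(U)$ by its Laurent series. Its adjoint is $f(U^{-1})$. By Parseval's identity, $\ip v{f(U)v}_\rho\le0$ if $\operatorname{Re}f\le0$ on the circle.

Let $\iota$ be the sequence whose only nonzero entry is $\iota_{-1}=-z_0$. From \eqref{eq:iter} we have $(\Id-S)z=pa+qb+\iota$, and hence
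\begin{equation}\label{eq:lin}
(\Id-S)x=A(S)a+qb+\iota,\qquad(\Id-S)y=G(S)a+B(S)b+\iota .
\end{equation}
As $0\in X\cap Y$, the relations $a_k\in N_X(x_k)$ and $b_k\in N_Y(y_k)$ hold for all $k\in\mathbb Z$. Consequently
\begin{equation}\label{eq:normal}
\ip ax_\rho\ge0,\qquad\ip a{x-S^jx}_\rho\ge0\quad(j\in\mathbb Z),
\end{equation}
and likewise for $(b,y)$.

\emph{ii) The normals are almost geometric.} For the functions in \eqref{eq:basic} we have the norm-convergent expansions
\begin{align*}
(\Id-\nu U)^{-1}(\Id-S)&=(1-\alpha)\sum_{j\ge1}\alpha^{j-1}(\Id-S^j),&\alpha&=\nu/\rho,\\
-(U-\kappa\Id)^{-1}(\Id-S)&=\rho(1-\alpha)\sum_{j\ge1}\alpha^{j-1}(\Id-S^{-j}),&\alpha&=\rho\kappa .
\end{align*}
So \eqref{eq:normal} gives, for the multipliers of Lemma \ref{lem:mult},
\[
0\le\ip a{m_1(U)(\Id-S)x}_\rho+\ip b{m_2(U)(\Id-S)y}_\rho .
\]
Insert \eqref{eq:lin}. The mixed terms $q\ip a{m_1(U)b}_\rho$ and $\ip b{m_2(U)G(S)a}_\rho$ cancel by \eqref{eq:cancel}. With $N^2=\norm a_\rho^2+\norm b_\rho^2$, the bounds \eqref{eq:neg} then yield
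\begin{equation}\label{eq:rigid}
\norm{Sa-\rho a}_\rho^2+\norm{Sb-\rho b}_\rho^2\le KN\norm{z_0}.
\end{equation}

Since $\norm z_\rho\le K(N+\norm{z_0})$, it suffices to prove $N\le K\norm{z_0}$. We may assume $N>\norm{z_0}$. Dilating the sets and the trajectory, we may also assume $N=1$. Put $\varepsilon=\norm{z_0}^{1/2}<1$, and write $\approx$ between sequences or numbers whose difference has norm at most $K\varepsilon$. All five sequences now have norm at most $K$.

\emph{iii) The relations of two lines.} By \eqref{eq:rigid}, $Sa\approx\rho a$ and $Sb\approx\rho b$. Applying $(\Id-S)^{-1}(S-\rho\Id)$ to \eqref{eq:lin} gives $Sx\approx\rho x$ and $Sy\approx\rho y$. From now on $A,B,G,D$ are evaluated at $\rho$. By \eqref{eq:rho} they are positive, uniformly on $I$. Then
\begin{equation}\label{eq:mode}
(1-\rho)x\approx Aa+qb,\qquad(1-\rho)y\approx Ga+Bb .
\end{equation}
By \eqref{eq:normal}, both $\ip ax_\rho$ and $\ip a{x-S^{-1}x}_\rho\approx(1-1/\rho)\ip ax_\rho$ are nonnegative. Since $1-1/\rho<0$, and the same argument applies to $(b,y)$,
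\begin{equation}\label{eq:orth}
\ip ax_\rho\approx0,\qquad\ip by_\rho\approx0 .
\end{equation}
Eliminating $a$ from \eqref{eq:mode} and using $qG-AB=(1-\rho)D$, we find
\begin{equation}\label{eq:diff}
x-\frac AG\,y\approx\frac DG\,b .
\end{equation}
Pair \eqref{eq:diff} with $b$, and the first relation of \eqref{eq:mode} with $x$. By \eqref{eq:orth},
\begin{equation}\label{eq:xb}
(1-\rho)\norm x_\rho^2\approx q\ip bx_\rho\approx\frac{qD}G\norm b_\rho^2 .
\end{equation}

\emph{iv) Regularity.} Let $\bar x_k=\cP_Cx_k$, so that $\norm{\bar x}_\rho\le\norm x_\rho$. Because $\bar x_k\in X\cap Y$, we have $\ip a{\bar x}_\rho\le\ip ax_\rho$ and $\ip b{\bar x}_\rho\le\ip by_\rho$. So \eqref{eq:mode} and \eqref{eq:orth} give $\ip x{\bar x}_\rho\le K\varepsilon$, whence
\[
\norm{x-\bar x}_\rho^2\ge\norm x_\rho^2-K\varepsilon .
\]
Fix an integer $j\ge0$ with $\rho^jA/G\le1$ for all $\rho\in I$, and set $\tilde y=(\rho^jA/G)S^{-j}y$. Its entries lie in $Y$, since $Y$ is convex and contains $0$. Also $\tilde y\approx(A/G)y$. By \eqref{eq:reg} and \eqref{eq:diff},
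\[
s^2\norm x_\rho^2-K\varepsilon\le s^2\norm{x-\bar x}_\rho^2\le\norm{x-\tilde y}_\rho^2\le\frac{D^2}{G^2}\norm b_\rho^2+K\varepsilon .
\]
Substituting \eqref{eq:xb} and using \eqref{eq:chi}, we obtain
\[
\frac{D\,\chi_\theta(\rho)}{(1-\rho)G^2}\,\norm b_\rho^2\le K\varepsilon .
\]
The coefficient is positive uniformly on $I$, since $I$ lies to the right of the roots of $\chi_\theta$. Thus $\norm b_\rho^2\le K\varepsilon$. Then $\norm x_\rho^2\le K\varepsilon$ by \eqref{eq:xb}, and $\norm a_\rho^2\le K\varepsilon$ by \eqref{eq:mode}. Hence $1=N^2\le K\varepsilon$, which gives $N\le K^2\norm{z_0}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:fejer} provides $z^\star$ and $\bar\rho$. Choose $\rho'\in\,]\max\{\rho,\bar\rho\},1[$, and let $I=[\rho,\rho']$. Put $t_k(\sigma)=\sum_{j\ge k}\sigma^{-2j}\norm{z_j-z^\star}^2$, so that $t_0(\rho')<\infty$.

Suppose $\sigma\in I$ and $t_0(\sigma)<\infty$. Lemma \ref{lem:apriori}, applied to the trajectory starting at $z_k$, gives $t_k(\sigma)\le K_I(t_k(\sigma)-t_{k+1}(\sigma))$. Therefore $t_k(\sigma)\le(1-1/K_I)^kt_0(\sigma)$, and $t_0(\sigma')<\infty$ for all $\sigma'>\sigma\sqrt{1-1/K_I}$. Finitely many repetitions give $t_0(\rho)<\infty$. Now Lemmas \ref{lem:apriori} and \ref{lem:fejer} yield \eqref{eq:main} with $M=2\sqrt{K_I}$. Sharpness follows from Proposition \ref{prop:sub}.
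\end{proof}

By the \emph{worst-case rate} we mean the infimum of those $\rho$ for which \eqref{eq:main} holds, with a single $M$, for all $\theta$-regular intersecting pairs and all $z_0$.

\begin{corollary}[Optimal parameters of CARPA]\label{cor:opt}
Let $0<\theta<\pi/4$. The minimum over all $(\gamma,\mu)$ of the worst-case rate of CARPA is
\[
\frac1{1+2\tan\theta},\qquad\text{attained at}\qquad\gamma^\star=2cs,\quad\mu^\star=\frac2{(c+s)(c+2s)} .
\]
\end{corollary}

\begin{proof}
For $\gamma=2cs$ we have $\tc=\theta$. By Theorem \ref{thm:main} and \eqref{eq:rhocarpa}, the worst-case rate is
\begin{equation}\label{eq:crit}
\max\{1-\mu s(c+s),\ \mu(c+s)^2-1\}.
\end{equation}
The value $\mu^\star$ is below $2/(1+\gamma^\star)$ and makes both entries equal to $c/(c+2s)$.

For arbitrary $(\gamma,\mu)$ the worst-case rate is at least $\rho_\theta$, and we may assume $\rho_\theta\le1$. Since $p=2\lambda$, formula \eqref{eq:chi} gives $\chi_\theta(1)=pqs^2$ and $\chi_\theta(1-p)=pqc^2$. The number $1-p$ and both roots of $\chi_\theta$ have modulus at most $\rho_\theta$. Hence
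\[
\tan^2\theta=\frac{\chi_\theta(1)}{\chi_\theta(1-p)}\ge\frac{(1-\rho_\theta)^2}{(2\rho_\theta)^2},
\]
that is, $\rho_\theta\ge1/(1+2\tan\theta)$.
\end{proof}

\begin{remark}[Relation with existing work]
For $\mu=1$, \eqref{eq:crit} is $\max\{c^2-cs,\,2cs\}$. The first entry is the tuned subspace rate of \cite{SL}, and it dominates when $\tan\theta\le1/3$. The second comes from $X^\perp\cap Y$ and cannot be dropped otherwise. Theorem \ref{thm:main} also extends other tuned rates listed in \cite[Table 1]{SL} to convex sets:
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|c|c|}\hline
Method&Parameters&Rate&Range\\\hline
RAAR&CARPA with $\gamma=2cs$, $\mu=1/(1+\gamma)$&$c/(c+s)$&$\theta<\pi/4$\\
DRAP&$r_1=r_2=\frac{1-s}{1+s}$, $\lambda=\frac{1+s}2$&$1-s$&$s^2\le1/8$\\
GRAP&$r_1=r_2=\frac{1-s}{1+s}$, $\lambda=1$&$\frac{1-s}{1+s}$&all $\theta$\\\hline
\end{tabular}
\end{center}
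Certifying linear rates by exponentially weighted Zames--Falb multipliers is an idea from \cite{LRP,BLR}. Here the multipliers only force the trajectory to be almost geometric, and regularity enters afterwards. When $\lambda=1$ our multipliers compare only consecutive iterates. When $\lambda<1$, as is always the case for CARPA, they use the whole past and future of the trajectory.
\end{remark}

\begin{remark}\label{rem:two}
For CARPA with $\theta>\tc$, Theorem \ref{thm:main} still applies with $\tc$ in place of $\theta$. The worst-case rate then lies in $[\rho_\theta,\rho_{\tc}]$. Since $1-r^2\le2(1-r)$, we have $1-\rho_\theta\le2(1-\rho_{\tc})$. So the gap to $1$ is determined within a factor of two.
\end{remark}

\subsection{Transversal sets with arbitrary parameters}

In finite dimension, transversality gives the sharp asymptotic bound under the standing assumptions on the parameters alone.

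\begin{theorem}\label{thm:trans}
Let $\cH=\R^n$ and $X\cap Y\neq\emptyset$, and suppose that $(X,Y)$ is $\theta$-transversal at $z^\star=\lim z_k$. Let $\cF_0$ be the operator $\cF$ of the subspaces $X_0,Y_0$ parallel to the affine hulls of $X,Y$. Then
\begin{equation}\label{eq:trans}
\limsup_{k\to\infty}\norm{z_k-z^\star}^{1/k}\le\max\Big(\{\xi(\cF_0),1-p,1-q\}\cup\{\zeta\in\R\mid\chi_\theta(\zeta)=0\}\Big)\le\rtr .
\end{equation}
The value $\rtr$ is attained by a pair of subspaces.
\end{theorem}

\begin{proof}
Translate so that $z^\star=0$. Since $X_0^\perp\subset N_X(0)$ and $Y_0^\perp\subset N_Y(0)$, the pair $(X_0,Y_0)$ is $\theta$-transversal. The second inequality and the last claim thus follow from Proposition \ref{prop:sub}.

Let $\rho$ be the upper limit in \eqref{eq:trans}. Transversality excludes a hyperplane separating $X$ from $Y$, so $0\in\operatorname{int}(X-Y)$. By Fact \ref{fact:reg} and Lemma \ref{lem:fejer}, $\rho<1$. Suppose that $\rho$ exceeds the maximum in \eqref{eq:trans}. In particular $\rho>0$, and no $z_k$ vanishes. In the spirit of Pringsheim's theorem on power series, we average the trajectory with positive geometric weights.

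\emph{i) Weighted averages.} For every integer $j\ge2$ there are $k_j\ge j$ and $\sigma_j\in\,]\rho,\rho+1/j[$ such that
\[
Z_j:=\sum_{k\ge0}\sigma_j^{-k}\norm{z_{k_j+k}}\ge j\norm{z_{k_j}} .
\]
Otherwise, for each $\sigma$ in that interval, the tails $t_k=\sum_{i\ge k}\sigma^{-i}\norm{z_i}$ would satisfy $t_k\le j(t_k-t_{k+1})$ for $k\ge j$. This gives $\rho\le\sigma(1-1/j)$, which is false for $\sigma$ near $\rho$.

For a sequence of vectors or numbers $v_k=O(\norm{z_k})$, put $[v]_j=Z_j^{-1}\sum_{k\ge0}\sigma_j^{-k}v_{k_j+k}$. With $S$ the shift as before,
\begin{equation}\label{eq:avg}
[Sv]_j=\sigma_j\big([v]_j-v_{k_j}/Z_j\big)=\rho[v]_j+o(1).
\end{equation}
Pass to a subsequence along which $[a]_j,[b]_j,[x]_j,[y]_j$ converge to $\hat a,\hat b,\hat x,\hat y$. From \eqref{eq:iter} and \eqref{eq:avg}, with $A,B,G$ evaluated at $\rho$,
\[
(1-\rho)\hat x=A\hat a+q\hat b,\qquad(1-\rho)\hat y=G\hat a+B\hat b .
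\]

\emph{ii) The averaged normals vanish.} Every cluster point of the unit vectors $a_k/\norm{a_k}$ with $a_k\ne0$ lies in $N_X(0)$. By compactness, the distance from $a_k$ to this convex cone is $o(\norm{z_k})$. Hence $\hat a\in N_X(0)$. It follows that $\ip{\hat a}{x_k}\le0$ for all $k$, so $\ip{\hat a}{\hat x}\le0$. Likewise $\hat b\in N_Y(0)$ and $\ip{\hat b}{\hat y}\le0$. Thus
\[
A\norm{\hat a}^2\le-q\ip{\hat a}{\hat b},\qquad B\norm{\hat b}^2\le-G\ip{\hat a}{\hat b},
\]
where $A,B>0$. If one of $\hat a,\hat b$ vanishes, so does the other. If neither does, then $\ip{\hat a}{\hat b}<0$ and $G>0$. Multiplying the two inequalities and using transversality gives $AB\le qc^2G$, that is, $\chi_\theta(\rho)\le0$. This is impossible, as $\rho$ exceeds every real root of the monic polynomial $\chi_\theta$. So $\hat a=\hat b=0$.

\emph{iii) Reduction to the affine hulls.} Put $a_k'=\cP_{X_0}a_k$ and $b_k'=\cP_{Y_0}b_k$. The set $X$ contains a closed ball of $X_0$, say with centre $x^\circ$ and radius $2\tau>0$. Testing $a_k\in N_X(x_k)$ on this ball gives
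\[
2\tau\norm{a_k'}\le\ip{a_k'}{x_k}-\ip{a_k}{x^\circ}.
\]
For large $k$ we have $\norm{x_k}\le\tau$, and so $\tau\norm{a_k'}\le-\ip{a_k}{x^\circ}$. Since $\hat a=0$, we get $[\,\norm{a'}\,]_j\to0$, where norms are taken termwise. In the same way $[\,\norm{b'}\,]_j\to0$. Now $a_k=\cP_{X_0^\perp}z_k+a_k'$ and $b_k=\cP_{Y_0^\perp}u_k+b_k'$, so
\[
z_{k+1}=\cF_0z_k+\epsilon_k\qquad\text{with}\qquad[\,\norm\epsilon\,]_j\to0 .
\]

Write $z_k=z_k'+z_k''$ along $X_0\cap Y_0$ and its orthogonal complement, both invariant under $\cF_0$. On the first space $\cF_0$ is the identity. On the second its spectral radius is $\xi(\cF_0)<\rho$, because $\chi_\phi(1)\neq0$ for $\phi>0$. So the second space has a norm $|\cdot|$ in which $\cF_0$ has operator norm $\rho''<\rho$. For some constant $K$,
\[
\norm{z_k'}\le\norm{z_{k+1}'}+\norm{\epsilon_k},\qquad|z_{k+1}''|\le\rho''|z_k''|+K\norm{\epsilon_k}.
\]
By \eqref{eq:avg}, both $(1-\rho)[\,\norm{z'}\,]_j$ and $(\rho-\rho'')[\,|z''|\,]_j$ tend to $0$. This contradicts $[\,\norm z\,]_j=1$.
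\end{proof}

\begin{remark}
Nonreal eigenvalues, which cause the spiraling discussed in \cite{SL}, enter the first bound in \eqref{eq:trans} only through the affine hulls. For example, let both sets have interior points, and run CARPA with $\mu\ge1$ and $\gamma<\sin2\theta$. Then $\cF_0=\Id$ and $\chi_\theta$ has no real root, so $\norm{z_k-z^\star}^{1/k}\to0$.
\end{remark}

\subsection{Sets that need not intersect}

We now consider CARPA with any $\delta\ge0$. Let $g$ be the element of least norm of the convex set $Y-X$. It exists because $C\ne\emptyset$. We have $\norm g=\delta$, $C+g\subset Y$, and $\ip g{y-x-g}\ge0$ for $x\in X$, $y\in Y$. Recall that $p=\mu(1+\gamma)$, and put
\[
\Lambda=\frac6{p\gamma}+\frac{2\gamma}{ps^2}+\frac1{2-p},\qquad d_k=d_{C+g/\gamma}(z_k).
\]

\begin{theorem}\label{thm:inf}
Let $\gamma\in\,]0,1[$ and $\mu\in\,]0,2/(1+\gamma)[$, and let $(X,Y)$ be $\theta$-regular on a set containing all $x_k$. Then CARPA satisfies
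\begin{equation}\label{eq:inf}
s^2d_C^2(x_k)\le\norm{x_k-y_k}^2-\delta^2\le\frac{5d_0^2}{p(2-p)}\Big(1-\frac1\Lambda\Big)^k\qquad(k\ge0).
\end{equation}
For some $x^\star\in C$, the triple $(x_k,y_k,z_k)$ converges to $(x^\star,x^\star+g,x^\star+g/\gamma)$ with error $O((1-1/\Lambda)^{k/2})$. In particular, if $s\le1/2$, the choice $\mu=1$, $\gamma=s$ gives $\Lambda\le9/s$.
\end{theorem}

\begin{proof}
Put
\[
e_k=\frac{z_k-z_{k+1}}p,\qquad v_k=\frac{b_k}{1+\gamma}+\frac g\gamma,\qquad\Phi_k=\frac1\gamma\ip g{y_k-x_k-g}\ge0 .
\]
Then \eqref{eq:iter} gives
\begin{equation}\label{eq:rel}
a_k=z_k-x_k=\frac g\gamma+e_k-v_k,\qquad y_k=x_k+g-e_k-\gamma v_k,
\end{equation}
and therefore
\[
E_k:=\norm{x_k-y_k}^2-\delta^2=\norm{e_k+\gamma v_k}^2+2\gamma\Phi_k .
\]
The first inequality in \eqref{eq:inf} follows from \eqref{eq:reg}. The two normal cone inequalities give, for $x'\in X$ and $y'\in Y$,
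\begin{equation}\label{eq:vi}
\ip{e_k-v_k}{x_k-x'}+\ip{v_k}{y_k-y'}\ge\Phi_k-\tfrac1\gamma\ip g{y'-x'-g}.
\end{equation}

\emph{i) Distance.} Take $(x',y')=(\bar x,\bar x+g)$ with $\bar x\in C$, and let $\bar z=\bar x+g/\gamma$. By \eqref{eq:rel}, inequality \eqref{eq:vi} becomes $\ip{e_k}{z_k-\bar z}\ge\Phi_k+\gamma\norm{v_k}^2+\norm{e_k}^2$. Hence
\begin{equation}\label{eq:fej}
\norm{z_{k+1}-\bar z}^2\le\norm{z_k-\bar z}^2-2p(\Phi_k+\gamma\norm{v_k}^2)-p(2-p)\norm{e_k}^2 .
\end{equation}

\emph{ii) Residual and gap.} We drop the index $k$, mark the index $k+1$ by a prime, and write $\Delta$ for the forward difference. Let $\bar e=(e+e')/2$. By \eqref{eq:rel},
\[
\Delta x=-pe-\Delta e+\Delta v,\qquad\Delta y=\Delta x-\Delta e-\gamma\Delta v .
\]
Apply \eqref{eq:vi} at each of the indices $k$ and $k+1$, testing with the points of the other index, and add. This gives $-p\ip e{\Delta e}-\norm{\Delta e}^2\ge\gamma\norm{\Delta v}^2$, or equivalently
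\begin{equation}\label{eq:res}
\Delta(\norm e^2)\le-\frac{2\gamma}p\norm{\Delta v}^2-\frac{2-p}p\norm{\Delta e}^2 .
\end{equation}
The inequality at index $k+1$ alone reads $\Delta\Phi\le\ip{e'}{\Delta x}-\ip{v'}{\Delta e+\gamma\Delta v}$. We use
\begin{gather*}
\ip{v'}{\Delta e}=\Delta\ip ve-\ip e{\Delta v},\qquad\ip{v'}{\Delta v}\ge\tfrac12\Delta(\norm v^2),\\
\ip{e'}{\Delta e}=\tfrac12\Delta(\norm e^2)+\tfrac12\norm{\Delta e}^2,\qquad\ip e{e'}=\norm{\bar e}^2-\tfrac14\norm{\Delta e}^2
\end{gather*}
to obtain
\begin{align*}
\Delta\Big(\Phi+\frac\gamma2\norm v^2+\ip ve+\frac12\norm e^2\Big)
&\le-p\norm{\bar e}^2-\frac{2-p}4\norm{\Delta e}^2+2\ip{\bar e}{\Delta v}\\
&\le-\frac p2\norm{\bar e}^2+\frac2p\norm{\Delta v}^2 .
\end{align*}
The bracket on the left equals $(E-(1-\gamma)\norm e^2)/(2\gamma)$. Multiply by $2\gamma$ and add twice \eqref{eq:res}. For $W=E+(1+\gamma)\norm e^2$ we get
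\begin{equation}\label{eq:W}
\Delta W\le-p\gamma\norm{\bar e}^2-\frac{2(2-p)}p\norm{\Delta e}^2\le-\frac{\norm e^2}L,\qquad L:=\frac1{p\gamma}+\frac1{4(2-p)} .
\end{equation}
The last step is the Cauchy--Schwarz inequality applied to $e=\bar e-\Delta e/2$, together with $p<2$.

\emph{iii) Contraction.} Let
\[
\beta=\frac\gamma{2pL}\le\frac12,\qquad V=W+\beta d^2,\qquad J=\norm e^2+\gamma\Phi+\gamma^2\norm v^2 .
\]
By \eqref{eq:fej} and \eqref{eq:W}, $\Delta V\le-J/L$. On the other hand, $E\le2J$ and $W\le4J$. By \eqref{eq:rel} and $s^2d_C^2(x)\le E$,
\[
d^2\le2d_C^2(x)+2(\norm e+\norm v)^2\le4\big(s^{-2}+\gamma^{-2}\big)J .
\]
Thus $LV\le\big(4L+\frac{2\gamma}p(s^{-2}+\gamma^{-2})\big)J=\Lambda J$, and $V_{k+1}\le(1-1/\Lambda)V_k$.

By \eqref{eq:fej}, $p(2-p)J_k\le d_k^2$. Since $p(2-p)\le1$, this gives $V_0\le5d_0^2/(p(2-p))$, and \eqref{eq:inf} follows from $E_k\le V_k$. Finally, $\beta d_k^2\le V_k$, and \eqref{eq:fej} gives $\norm{z_j-z_k}\le2d_k$ for $j\ge k$. So $z_k$ converges at the stated rate to a point of the closed set $C+g/\gamma$. The claims for $x_k$ and $y_k$ follow from \eqref{eq:rel}, because $\norm{e_k}+\norm{v_k}=O(d_k)$.
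\end{proof}

\begin{remark}[Relation with existing work]
CARPA is relaxed DR splitting applied to the indicator function of $X$ and $d_Y^2/(2\gamma)$. This viewpoint and the shifted fixed-point set appear for RAAR in \cite{Luke08}. Here $1/s^2$ plays the role of a condition number. Rates depending on its square root are known for DR when one term is smooth and strongly convex \cite{GB}, but neither term need be strongly convex here. The quantity $W$ is related to the merit function that Li and Pong \cite{LP} use for small stepsizes.
\end{remark}

\section{Examples}\label{sec:ex}

The following two examples show how far Theorem \ref{thm:inf} could be improved.

\subsection{Two affine subspaces}

Take the pair in $\R^5$ from the proof of Proposition \ref{prop:sub}, and translate $Y$ by any multiple of the fifth basis vector. The new pair is $\theta$-regular and its distance $\delta$ is arbitrary. The CARPA operator is affine, and its linear part has spectral radius $\rho_\theta$. We claim that
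\[
1-\rho_\theta\le\min\{p\gamma,\ 2-p,\ 4ps^2/\gamma\}.
\]
The first two bounds come from the eigenvalues $1-\mu\gamma$ and $1-p$. If $\gamma\le2s$, the third follows from the first. If $\gamma>2s$, the roots $\zeta_\pm$ of $\chi_\theta$ are real. The numbers $1-\zeta_\pm$ have product $p\mu s^2$ and sum $\mu(\gamma+2s^2)$, so the smaller is at most $2ps^2/\gamma$.

Hence $\rho_\theta\ge1-15/\Lambda$. For all $\gamma,\mu,\theta,\delta$, the worst asymptotic rate of $z_k$ therefore lies between $1-15/\Lambda$ and $1-1/(2\Lambda)$.

\subsection{A ball at a positive distance from a line}

Let $0<\tan\theta\le1/3$, let $X=\R\times\{0\}$, and let $Y$ be the closed disc with centre $(0,1)$ and radius $c^2$. Then $\delta=s^2$ and $C=\{0\}$. The pair is $\theta$-regular, because
\[
d_Y^2(t,0)-\delta^2=t^2-2c^2\big(\sqrt{1+t^2}-1\big)\ge s^2t^2 .
\]
Take $\mu=1$ and $\gamma=2cs$. Every trajectory converges to $z^\star=(0,s^2/\gamma)$, and $\cF$ is differentiable there. The horizontal axis is an eigenspace of the derivative, with eigenvalue
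\[
\frac{c^2}{1+s^2/\gamma}=1-\frac{s(c+s)^2}{2c+s}>1-s(c+s)=\rho_\theta .
\]
A bound $\norm{\cF^kz-z^\star}\le M\rho^k\norm{z-z^\star}$ for all $z$ and $k$ would pass to the powers of the derivative. It therefore fails for $\rho$ close to $\rho_\theta$, and the assumption $X\cap Y\ne\emptyset$ in Theorem \ref{thm:main} is needed.

\section{Conclusions}

The acceleration of CARPA on subspaces extends to all regular pairs of convex sets. For intersecting sets with $\theta<\pi/4$, the optimal worst-case rate is exactly $1/(1+2\tan\theta)$. For transversal sets in $\R^n$, the subspace rate holds for all parameters. For disjoint sets, the order of the acceleration is preserved although the formula changes.

Two constants remain undetermined. For $\theta>\tc$ under linear regularity alone we know the gap only within the factor of two of Remark \ref{rem:two}, and for disjoint sets only within an absolute factor. The tuned parameters also require a lower bound on the angle.

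\appendix
\section{Construction of the multipliers}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:mult}]
Let $\rho=1-\lambda+\lambda\eta\in I$. By \eqref{eq:rho}, $r<\eta<1$. The numbers
\[
\kappa_0=\frac{1-\lambda}\rho,\qquad\kappa_1=\frac{1-p}\rho,\qquad\kappa_2=\frac{1-q}\rho
\]
lie in $]-1,1[$, and $\kappa_0\ge0$. We have $G(\rho t)=(1+r_1)\rho(t-\kappa_0)$, $A(\rho t)=\rho(t-\kappa_1)$ and $B(\rho t)=\rho(t-\kappa_2)$. Put $h_i=(1+\kappa_i)/(1-\kappa_i)>0$. Explicitly,
\[
1+h_0=\frac{2\rho}{\lambda\eta},\qquad1+h_i=\frac{2\rho}{\lambda(\eta+r_i)}\quad(i=1,2),
\]
so that
\begin{equation}\label{eq:room}
1+h_1+h_2-h_0=\frac{2\rho}\lambda\cdot\frac{\eta^2-r^2}{\eta(\eta+r_1)(\eta+r_2)}>0 .
\end{equation}

\emph{i) Choice of a pole.} We choose $h$, continuous in $\rho$, such that
\begin{equation}\label{eq:h}
h_0-h_2<h<1+h_1,\qquad1\le h<\frac{1+\rho}{1-\rho}.
\end{equation}
If $\lambda=1$, then $h_0=1$ and we take $h=1$. Otherwise let $h$ be the midpoint of the interval $]\max\{1,h_0-h_2\},\,1+h_1[$, which is nonempty by \eqref{eq:room}. For the last inequality in \eqref{eq:h} it suffices that $\eta+r_1\ge1-\eta$, since then $1+h_1\le2\rho/(1-\rho)$. This is clear if $r_1=1$. If $s^2\le1/8$, then $\eta>r$, $\chi_\theta(\rho)>0$ and \eqref{eq:eta} give
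\[
(1-\eta)^2<\frac{(1-\eta)(\eta-r^2)}\eta<(1+r_1)(1+r_2)s^2\le\frac{(1+r_1)^2}4 .
\]
So $2(1-\eta)<1+r_1$, as required.

\emph{ii) Definition.} Let $\nu=(h-1)/(h+1)$, which lies in $[0,\rho[$ by \eqref{eq:h}. Put $q'=q/((1+r_1)\rho)$ and
\begin{align*}
m_1(t)&=\frac{t-1}{t-\nu}=1-\frac{1-\nu}{t-\nu},\\
m_2(t)&=\frac{q'(t-1)}{(1-\nu t)(t-\kappa_0)}=\frac{q'}{1-\nu\kappa_0}\Big(\frac{1-\nu}{1-\nu t}-\frac{1-\kappa_0}{t-\kappa_0}\Big).
\end{align*}
Both functions are admissible, and they are bounded on the unit circle uniformly for $\rho\in I$. Moreover $m_2(t)G(\rho t)=q(t-1)/(1-\nu t)=-q\,m_1(1/t)$. This proves \eqref{eq:cancel}.

\emph{iii) Signs.} Write $t=e^{2i\psi}$, and for $w>0$ let $\ell_w=\cos\psi+iw\sin\psi\neq0$. Then
\[
t-1=2i\sin\psi\,\ell_1,\qquad t-\kappa_j=(1-\kappa_j)\ell_1\ell_{h_j},\qquad t-\nu=(1-\nu)\ell_1\ell_h .
\]
Using $m_2B=-q\,\overline{m_1}\,B/G$ on the circle, we get
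\[
m_1(t)A(\rho t)=f_1\cdot i\sin\psi\;\ell_1\ell_{h_1}\overline{\ell_h},\qquad
m_2(t)B(\rho t)=f_2\cdot i\sin\psi\;\ell_h\ell_{h_2}\overline{\ell_{h_0}},
\]
where $f_1,f_2$ are positive and continuous in $(\rho,\psi)\in I\times[-\pi/2,\pi/2]$. Direct multiplication shows that
\[
\operatorname{Re}\big(i\sin\psi\;\ell_u\ell_v\overline{\ell_w}\big)=-\sin^2\psi\,\big((u+v-w)\cos^2\psi+uvw\sin^2\psi\big).
\]
For $(u,v,w)=(1,h_1,h)$ and $(u,v,w)=(h,h_2,h_0)$, the last factor is positive by \eqref{eq:h}. By compactness it is bounded away from zero. Since $|t-1|^2=4\sin^2\psi$, this proves \eqref{eq:neg}.
\end{proof}

\end{document}
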